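\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\medskip\textbf{#1}}

\title{When Does Infinite Occupation Time Force Consensus\\
in Networks with Switching Topologies?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear continuous-time consensus in directed networks when the only information about the switching is which topologies are active for an infinite total time. A theorem of Haskovec asserts that one strongly connected topology of this kind suffices. We show that this fails for four agents, and we give a sharp replacement. Call a graph impartial if every agent outside its closed classes is influenced by all of them. For normalized weights whose nonzero values are bounded below, switching among impartial graphs leads to consensus if and only if the graphs with infinite occupation time jointly have a spanning tree. No further graph can be added to this class. The proof rests on a contraction estimate for locally integrable weights satisfying a conditional reciprocity inequality, which covers uniformly connected networks with bounded weights, cut-balanced networks, and their superpositions. For arbitrary finite families of graphs, with the number of agents part of the input, we prove that it is undecidable whether infinite occupation time of a strongly connected member forces consensus.
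\end{abstract}

\section{Introduction}

Agents that keep moving their states towards those of their neighbors are a standard model of flocking, opinion formation and distributed estimation. In these applications links are often one-directional, and they appear and disappear at times that nobody controls. One therefore looks for conditions for agreement that use as little information about the switching times as possible.

Most known conditions belong to one of two groups. The first asks for recurrent connectivity. Moreau \cite{Mor04} and Ren and Beard \cite{RB} require a spanning tree in time windows of bounded length. Proskurnikov and Calafiore \cite{PC} allow windows of any length, provided the total interaction in each is bounded. Bentaibi, Caravenna, Gauthier and Rossi \cite{BCGR} impose connectivity on a weak limit of time translates of the weights, and Cicolani, Continelli and Pignotti \cite{CCP} let the interaction per window decay at a slow polynomial rate. The second group asks for some form of balance, and in return needs only connectivity of the graph of links with infinite total weight. It includes the cut-balance condition of Hendrickx and Tsitsiklis \cite{HT}, its relaxations by Martin and Girard \cite{MG} and by Martin and Hendrickx \cite{MH}, and the arc-balance condition of Shi and Johansson \cite{SJ}. See \cite{CB} for criteria of both types in discrete time. Haskovec \cite[Theorem 1]{Has} states that neither kind of assumption is needed: it should be enough that one strongly connected topology, with weights bounded below, is active for an infinite total time.

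That statement is false (Example \ref{ex}), and in this note we find out how much of it can be saved. Theorem \ref{thm:weights} proves consensus, with a rate, when the links of infinite weight contain a spanning tree and the weights satisfy a weak reciprocity condition. Reciprocity is required only inside a group of agents, and only while this group and a second one are both nearly cut off from outside information. This one condition contains the undelayed continuous-time criteria of \cite{Mor04,PC,HT,MH,SJ} just mentioned, and it is preserved when weights are added together. Theorem \ref{thm:graphs} deduces the occupation time principle for \emph{impartial} topologies with weights bounded above and below. There strong connectivity of one graph is relaxed to a spanning tree in the union of the graphs, which is also necessary, and the class of topologies cannot be enlarged. Theorem \ref{thm:undec} shows that no algorithm recognizes the families of topologies for which the original statement of \cite{Has} holds. In contrast, consensus under all switching sequences from a finite set of stochastic matrices is decidable \cite{BO}. Undecidability is known for uniform stability of general switched linear systems \cite{US}, whereas our input consists of unweighted graphs only.

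Several ideas are borrowed. Lower bounds for adjoint solutions of balanced chains appear in \cite{TN}, and the device of enlarging two sets until they meet goes back to Sarymsakov (see \cite[Example 6]{BO}). Counterexamples in which an intermediate agent is repeatedly pulled back are found in \cite{Mor05,MG,MH}. The proof of Theorem \ref{thm:undec} amplifies the odds of two rare events by repetition, as in \cite{GO}, and checks a computation with nondeterministic runs, as is done for weighted automata \cite{ABK}. Its formulation follows the inseparability theorem of \cite{FGHO} for discrete-time automata with unspecified constant probabilities. The additional difficulty here is that the switching may be arbitrarily fast and the weights may vary in time.

\section{Problem statement}

Let $V=\{1,\dots,N\}$, $N\ge2$, be the set of agents. Their states $\xi_i\in\R$ obey
\begin{equation}\label{scheme}
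\dot\xi_i(t)=\sum_{j\in V}g_{ij}(t)\bigl(\xi_j(t)-\xi_i(t)\bigr),\qquad t\ge0,
\end{equation}
with nonnegative, locally integrable weights $g_{ij}$. Solutions are locally absolutely continuous. The maximum of the states does not increase and their minimum does not decrease; we denote the difference by $\Delta(t)$. The system \emph{reaches consensus} if $\Delta(t)\to0$ for every initial datum. All states then converge to one point of the convex hull of the initial states.

The \emph{topology} $G(t)$ has an arc $i\to j$ if $i\ne j$ and $g_{ij}(t)>0$, so arcs point from the listener to the source. A set of vertices is \emph{closed} if no arc leaves it. A \emph{closed class} is a minimal nonempty closed set; it is strongly connected. A \emph{follower} is a vertex that lies in no closed class. A graph is \emph{rooted} if it has exactly one closed class. Equivalently, it has no two disjoint nonempty closed sets, or the information flow has a spanning tree.

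\begin{defin}
A graph is \emph{impartial} if from every follower there is a path to every closed class.
\end{defin}

Rooted graphs are impartial, and so are disjoint unions of strongly connected graphs, in particular undirected graphs. The graph $1\leftarrow2\to3$ is impartial and of neither type.

A topology $G$ is \emph{persistent} if $\{t:G(t)=G\}$ has infinite measure. We write $G^\infty$ for the graph of the arcs with $\int_0^\infty g_{ij}=\infty$. The weights are \emph{regular} if, for some $c>0$ and all $t$,
\begin{equation}\label{regular}
\sum_{j\in V}g_{ij}(t)=1\quad(i\in V),\qquad g_{ij}(t)\ge c\quad\text{on every arc of }G(t).
\end{equation}
In that case $G^\infty$ is the union of the persistent topologies. Diagonal weights do not affect \eqref{scheme}, so bounded weights can be normalized by changing the unit of time. Regular weights are \emph{plain} if every arc has weight $1/N$ and there are finitely many switches in each bounded interval.

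For an interval $I$ and sets $A,B\subset V$, put
\[
g_I(A,B)=\int_I\sum_{i\in A,\,j\in B}g_{ij}(t)\,dt,\qquad \partial_IA=g_I(A,V\setminus A).
\]

\begin{defin}
Let $K\ge1$ and $0<\delta\le1$. The weights are \emph{conditionally $K$-reciprocal} on an interval if, for all its bounded subintervals $I$, all disjoint nonempty $S,T\subset V$ and all $A\subset S$,
\begin{equation}\label{recip}
g_I(S\setminus A,A)\le K\bigl(1+\partial_IA+\partial_IS+\partial_IT\bigr).
\end{equation}
An interval $I$ is \emph{$\delta$-connected} if $\partial_IS+\partial_IT\ge\delta$ for all disjoint nonempty $S,T\subset V$.
\end{defin}

For regular weights we shall use the usual random walk representation. A \emph{schedule} is a bounded stretch of regular weights read in reverse order of time. The walk $X$ is driven by a Poisson clock of rate one. At a ring it moves from its position $i$ to $j$ with probability equal to the current value of $g_{ij}$. If the schedule comes from $[t_0,t_1]$, then $\xi_i(t_1)=\sum_j\Phi_{ij}\xi_j(t_0)$, where $\Phi_{ij}$ is the probability that the walk started at $i$ ends at $j$.

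\section{Main results}

\begin{theorem}\label{thm:weights}
Let the weights be nonnegative and locally integrable.
\begin{itemize}
\item[(a)] If they are conditionally $K$-reciprocal on $[t_0,t_1]$, and this interval contains $N-1$ non-overlapping $\delta$-connected intervals, then
\[
\Delta(t_1)\le\bigl(1-\delta^{N-1}e^{-7KN^2}\bigr)\Delta(t_0).
\]
\item[(b)] If they are conditionally $K$-reciprocal on $[0,\infty)$, then the agents in each closed class of $G^\infty$ converge to a common limit, and the system reaches consensus if and only if $G^\infty$ is rooted.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\Lambda=e^{4K+1}$, $\theta=e^{-7K}$ and $\kappa=\theta^{N-1}$, and note that $3\Lambda\theta\le1$.

\step{Step 1: Adjoint bound.}
Let $S,T$ be disjoint and nonempty, and let $I=[a,b]\subset[t_0,t_1]$ satisfy $\partial_IS+\partial_IT\le1$. Let $(\pi_j)_{j\in S}$ be the nonnegative solution on $I$ of
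\[
-\dot\pi_j=\sum_{i\in S}\pi_ig_{ij}-\pi_j\sum_{l\in V}g_{jl},\qquad\pi_j(b)=1.
\]
We show that $\pi_j\ge\kappa$ on $I$. For $B\subset S$, the sum $\pi_B=\sum_{j\in B}\pi_j$ satisfies
\[
-\dot\pi_B\ge\sum_{i\in S\setminus B,\,j\in B}\pi_ig_{ij}-\pi_B\sum_{j\in B,\,l\notin B}g_{jl}.
\]
Hence, for $a\le r\le u\le b$,
\begin{equation}\label{gronwall}
\exp\bigl(\partial_{[r,u]}B\bigr)\,\pi_B(r)\ge\pi_B(u)+\int_r^u\sum_{i\in S\setminus B,\,j\in B}\pi_ig_{ij}\,dt.
\end{equation}
Set $\omega_k=\theta^{|S|-k+1}$. We claim that $\pi_B>\omega_{|B|}$ on $I$ for all nonempty $B\subset S$. This holds at time $b$. It also holds for $B=S$, since \eqref{gronwall} gives $\pi_S\ge e^{-1}$.

Suppose the claim is false. Let $r<b$ be the last time at which it fails, say for a set $B\neq S$ of size $k$. Then $\pi_B(r)=\omega_k$, and all the claimed inequalities hold in the weak form on $[r,b]$. Put $A=S\setminus B$, and let $I'=[r,r']$ with $r'\le b$ maximal subject to $g_{I'}(A,B)\le1$. Then $\partial_{I'}A\le2$, so \eqref{recip} gives $g_{I'}(B,A)\le4K$, and therefore $\partial_{I'}B\le4K+1$. By \eqref{gronwall}, $\pi_B\le\Lambda\omega_k<1$ on $I'$. It follows that $r'<b$ and $g_{I'}(A,B)=1$. For $i\in A$ we have, on $I'$,
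\[
\pi_i=\pi_{B\cup\{i\}}-\pi_B\ge\omega_{k+1}-\Lambda\omega_k\ge2\Lambda\omega_k.
\]
Now \eqref{gronwall} with $u=r'$ yields $\Lambda\omega_k\ge2\Lambda\omega_k$, which is absurd. This proves the claim, and in particular $\pi_j\ge\omega_1\ge\kappa$. The same argument applies with $S$ and $T$ exchanged.

\step{Step 2: Enlarging the extreme groups.}
For (a) we may assume $\min_i\xi_i(t_0)=0$, $\max_i\xi_i(t_0)=1$ and $\Delta(t_1)>0$. Define
\[
E_{S,T}=\sum_{i\in S}(1-\xi_i)+\sum_{i\in T}\xi_i .
\]
Let $S,T,I$ be as in Step 1, now with $\partial_IS+\partial_IT=\delta$. Every solution $y$ of \eqref{scheme} satisfies
\[
\frac{d}{dt}\sum_{i\in S}\pi_iy_i=\sum_{i\in S,\,j\notin S}\pi_ig_{ij}y_j .
\]
We apply this to the nonnegative solution $1-\xi$, and its analogue for $T$ to $\xi$. By Step 1 we obtain $E_{S,T}(b)\ge\kappa E_{S,T}(u)$ for all $u\in I$, and also
\[
E_{S,T}(b)\ge\kappa\int_I\Bigl(\sum_{i\in S,\,j\notin S}g_{ij}(1-\xi_j)+\sum_{i\in T,\,j\notin T}g_{ij}\xi_j\Bigr)dt .
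\]
The weights in this integral have total mass $\delta$. So at some $u\in I$ one of the numbers $1-\xi_j(u)$, $j\notin S$, or $\xi_j(u)$, $j\notin T$, is at most $E_{S,T}(b)/(\kappa\delta)$. Adding $j$ to the corresponding set, we get a pair $S',T'$, possibly no longer disjoint, with
\begin{equation}\label{grow}
|S'|+|T'|=|S|+|T|+1,\qquad E_{S',T'}(u)\le\frac{2}{\kappa\delta}E_{S,T}(b).
\end{equation}

Start at $b=t_1$, with $S$ consisting of one maximal agent and $T$ of one minimal agent, so that $E_{S,T}(b)=1-\Delta(t_1)$. As long as the sets are disjoint, take the largest $a$ with $\partial_{[a,b]}S+\partial_{[a,b]}T=\delta$, apply \eqref{grow}, and continue from time $u$. By induction, the $k$-th application does not go back beyond the left endpoint of the $k$-th $\delta$-connected interval, counted from the right. After at most $N-1$ applications the two sets intersect, and then $E\ge1$. Therefore
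\[
1-\Delta(t_1)\ge(\kappa\delta/2)^{N-1}\ge\delta^{N-1}e^{-7KN^2},
\]
which is (a).

\step{Step 3: Limits.}
If $G^\infty$ is rooted, then of any two disjoint nonempty sets at least one is not closed in $G^\infty$. Hence there are infinitely many non-overlapping $1$-connected intervals, and (a) gives consensus.

Otherwise let $S$ be any closed class of $G^\infty$ and $T$ another one. Both $\partial_{[0,\infty)}S$ and $\partial_{[0,\infty)}T$ are finite. Let $\tilde\xi$ solve the subsystem with agent set $S$ and agree with $\xi$ on $S$ at time $r$. Duhamel's formula gives
\begin{equation}\label{duhamel}
|\xi_i(t)-\tilde\xi_i(t)|\le\Delta(r)\,\partial_{[r,\infty)}S\qquad(i\in S,\ t\ge r).
\end{equation}
By \eqref{recip} there is $K'$ such that $g_I(S\setminus A,A)\le K'(1+g_I(A,S\setminus A))$ for all $I$ and $A\subset S$. So the subsystem is conditionally reciprocal, and it reaches consensus by the rooted case (trivially if $|S|=1$). Letting $r\to\infty$ in \eqref{duhamel} shows that the agents of $S$ have a common limit.

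Finally, choose $r$ with $\partial_{[r,\infty)}S+\partial_{[r,\infty)}T<1/2$. Solving \eqref{scheme} backwards, we find an initial datum for which $\xi(r)$ is the indicator of $S$. By \eqref{duhamel} and its analogue for $T$, this solution has $\Delta\ge1/2$ at all times.
\end{proof}

We turn to hypotheses that involve only the persistent topologies.

\begin{theorem}\label{thm:graphs}
\leavevmode
\begin{itemize}
\item[(a)] Let the weights be regular and all persistent topologies impartial. Then the system reaches consensus if and only if the union of the persistent topologies is rooted. Moreover, there is $\gamma>0$ such that $\Delta(t)\le2e^{-\gamma\tau(t)}\Delta(0)$, where $\tau(t)$ is the time spent in rooted topologies during $[0,t]$.
\item[(b)] For every graph $G$ that is not impartial there are a rooted graph $G^0$ and plain weights, switching only between $G$ and $G^0$, such that both graphs are persistent and consensus is not reached.
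\end{itemize}
\end{theorem}

\begin{proof}
Part (a) reduces to Theorem \ref{thm:weights}, and part (b) uses a construction that we shall need again.

\step{Step 1: Impartiality gives reciprocity.}
Let $S,T,A$ be as in \eqref{recip}, and let an impartial graph have an arc from some $i\in S\setminus A$ into $A$. Then $A,S,T$ are not all closed. Indeed, if they were, $i$ would be a follower that cannot leave $S$, while $T$ would contain a closed class. Thus, whenever $G(t)$ is persistent and the integrand on the left of \eqref{recip} is nonzero, one of the integrands on the right is at least $c$. The integrand on the left is at most $N$, and the other topologies occupy a finite total time $t_*$. So \eqref{recip} holds with $K=N\max(1/c,t_*)$. An interval in which rooted topologies are active for time $1/c$ is $1$-connected. Both assertions of (a) now follow from Theorem \ref{thm:weights}.

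\step{Step 2: Resetting.}
Let $G^0$ be a graph and $H,L$ disjoint nonempty sets. Let $H^+$ and $L^+$ be these sets together with their out-neighbors in $G^0$. Assume the following.
\begin{itemize}
\item[$(*)$] For every $\eta>0$ there is a plain schedule that takes each vertex of $H^+$ into $H$, and each vertex of $L^+$ into $L$, with probability at least $1-\eta$.
\end{itemize}
Concatenate blocks numbered $r=10,11,\dots$. Block $r$ consists of the time reversal of such a schedule with $\eta=r^{-2}$, followed by $G^0$ with plain weights for time $1/r$. Then $G^0$ is persistent. In block $r$ the walk meets $G^0$ first, and jumps there more than once with probability at most $r^{-2}$. So it goes from $H$ to $H$, and from $L$ to $L$, with probability at least $1-2r^{-2}$. Let $\xi(0)$ be the indicator of $H$. Over block $r$, $\min_H\xi_i$ decreases and $\max_L\xi_i$ increases by at most $2r^{-2}$. Since $\sum_{r\ge10}4r^{-2}\le4/9$, consensus is not reached.

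\step{Step 3: Maximality.}
Let $i_0$ be a follower of $G$ and $L$ a closed class that it cannot reach. Let $H$ be the union of the closed classes that it can reach, and fix $l\in L$. Let $G^0$ have the arcs $i\to i_0$ for $i\in H$, and $i\to l$ for $i\notin H\cup\{l\}$. This graph is rooted, $H^+=H\cup\{i_0\}$ and $L^+=L$. Running $G$ for a long time gives $(*)$, and Step 2 proves (b).
\end{proof}

\begin{example}\label{ex}
Let $G^0$ be the cycle $1\to2\to3\to4\to1$, and let $G$ have the two arcs $2\to1$ and $4\to3$. Long runs of $G$ give $(*)$ for $H=\{1\}$ and $L=\{3\}$. The resulting system meets all hypotheses of \cite[Theorem 1]{Has} and does not reach consensus. Along the times at which $G^0$ is active, $\xi_2-\xi_1\to0$ while $\dot\xi_2$ stays away from zero; this is where Step 2 of the proof in \cite{Has} breaks down. Diagonal weights are not essential. The same argument works with unit weights for the cycle $1\to\dots\to6\to1$, the graph with arcs $1\leftrightarrow2$, $3\to2$, $4\leftrightarrow5$, $6\to5$, and $H=\{1,2\}$, $L=\{4,5\}$.
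\end{example}

A perturbation with small integral turns $G$ in the four-agent example into the complete graph without restoring consensus. Hence in Theorem \ref{thm:graphs}(a) the lower bound on the weights cannot be confined to one topology, as it is in \cite{Has}.

A particular family that contains non-impartial graphs may still force consensus. The next theorem rules out an effective description of all such families.

\begin{theorem}\label{thm:undec}
Consider finite families $\F$ of graphs on a common finite vertex set, with a distinguished strongly connected member $G^0$. No algorithm distinguishes between the following two cases, even if one of them is promised to hold.
\begin{itemize}
\item[(C)] Every system with regular weights, topologies in $\F$, and $G^0$ persistent reaches consensus.
\item[(D)] Some system with plain weights, topologies in $\F$, and every member of $\F$ persistent does not reach consensus.
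\end{itemize}
\end{theorem}

\begin{proof}
It is undecidable whether a probabilistic automaton with rational data accepts some word with probability strictly above a given rational threshold \cite{Paz,BC,GO}. Subtracting the threshold from the final vector and clearing denominators, we obtain the following undecidable problem. An instance consists of finitely many nonnegative integer $d\times d$ matrices $M_\sigma$, $\sigma\in\Sigma$, a nonnegative integer row vector $\alpha$, and an integer column vector $v$. It is \emph{positive} if $\alpha M_{\sigma_1}\cdots M_{\sigma_r}v>0$ for some, possibly empty, word. We construct a family that satisfies (D) if the instance is positive and (C) otherwise. The idea is to store the intermediate vectors of the product in the logarithms of short activation times.

\step{Step 1: Linear tests.}
Add two letters $\vdash$ and $\dashv$, and put $M_\dashv=ve_1^{T}$. We define an automaton with states $s,m,h,\ell,\bar m,q_0,\dots,q_d$. Each rule is labelled by a letter and an integer linear form in $y=(z,b)\in\R^d\times\R$. The \emph{main rules} are
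\[
s\xrightarrow{\vdash,\,0}m,\qquad m\xrightarrow{\sigma,\,0}m\quad(\sigma\in\Sigma),\qquad m\xrightarrow{\dashv,\,0}h .
\]
For $(p,\sigma)\in\{(s,\vdash)\}\cup(\{m\}\times\Sigma)$ and $1\le i\le d$ there are rules
\[
p\xrightarrow{\sigma,\;b}q_0,\qquad p\xrightarrow{\sigma,\;-z_i-b}q_i .
\]
For $(\sigma,p')\in(\Sigma\times\{\bar m\})\cup\{(\dashv,\ell)\}$ and $1\le i\le d$ there are rules
\[
q_0\xrightarrow{\sigma,\;-2b}p',\qquad q_i\xrightarrow{\sigma,\;(M_\sigma z)_i}p',\qquad\bar m\xrightarrow{\sigma,\;0}p' .
\]
The last three rules are
\[
s\xrightarrow{\vdash,\;\alpha z-b}\bar m,\qquad m\xrightarrow{\dashv,\;b}\ell,\qquad m\xrightarrow{\dashv,\;z_1-b}\ell .
\]

A \emph{certificate} is a word $\sigma_0\dots\sigma_n$ with $\sigma_0={\vdash}$, $\sigma_n={\dashv}$ and the other letters in $\Sigma$, together with vectors $y^k=(z^k,b^k)$, $0\le k\le n$. Its word has exactly one run from $s$ to $h$. A run from $s$ to $\ell$ is called a \emph{test}. The \emph{index} of a test is the position of its first non-main rule, and its \emph{value} is the sum of its forms, the $k$-th evaluated at $y^k$. The values of all tests are
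\[
\begin{array}{ll}
b^k-2b^{k+1}\quad\text{and}\quad(M_{\sigma_{k+1}}z^{k+1}-z^k)_i-b^k&\quad(\text{index }k<n),\\[2pt]
\alpha z^0-b^0&\quad(\text{index }0),\\[2pt]
b^n\quad\text{and}\quad z_1^n-b^n&\quad(\text{index }n).
\end{array}
\]

A positive instance has a certificate with all values positive. Indeed, take a word with $\alpha M_{\sigma_1}\cdots M_{\sigma_{n-1}}v>0$, and put $b^k=3^{n-k}$, $z^n=ue_1$ and $z^k=M_{\sigma_{k+1}}z^{k+1}-2b^k\mathbf 1$, with $u$ large.

Conversely, suppose that for some certificate and some $\Gamma>0$,
\begin{equation}\label{approx}
\text{every test of index $k$ has value at least }\bigl(1-(n-k)\bigr)\Gamma .
\end{equation}
Downward induction gives $b^k\ge(n-k+1)\Gamma$. The remaining tests then give $z^k\le M_{\sigma_{k+1}}z^{k+1}$ componentwise, $\alpha z^0>0$ and $z^n_1>0$. Thus $0<\alpha z^0\le z_1^n\,\alpha M_{\sigma_1}\cdots M_{\sigma_{n-1}}v$, and the instance is positive.

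\step{Step 2: The family.}
Let $J$ consist of all letters and of symbols $i^+,i^-$ for $1\le i\le d+1$. Let the integer $D\ge1$ bound the absolute values of the coefficients $\phi_i$ of all forms. The \emph{exponent} of a rule with label $(\sigma,\phi)$ is the vector $\nu\in\{0,\dots,2D\}^J$ with $\nu_\sigma=1$, $\nu_{i^\pm}=D\pm\phi_i$, and zero at the other letters. For $\eps\in[0,1]^J$ write $\eps^\nu=\prod_j\eps_j^{\nu_j}$, with $0^0=1$. If all $\eps_{i^\pm}$ are positive, then
\begin{equation}\label{monomial}
\eps^\nu=\mu\,e^{-\phi(y)},\qquad\text{where}\quad\mu=\eps_\sigma\prod_i(\eps_{i^+}\eps_{i^-})^D,\quad y_i=\log\frac{\eps_{i^-}}{\eps_{i^+}} .
\end{equation}
Add a waiting state $w$, and call all states except $h$ and $\ell$ \emph{inner}. Add also unlabelled \emph{free rules} of exponent zero: $q\to w$ for every inner $q$, including $w$, and $w\to s$.

The vertices are $h$, $\ell$, a new vertex $\ell'$, and all triples $(q,x,a)$ with $q$ inner, $x\in\{0,\dots,2D\}^J$ and $a\in\Z/3\Z$. We call $a$ the \emph{layer} and the $x_j$ the \emph{counters}. Write $[q]_a=(q,0,a)$, $[h]_a=h$ and $[\ell]_a=\ell$. The family $\F'$ consists of graphs $P_{j,a}$ and $U_a$. Each has the arc $\ell'\to\ell$ and the following further arcs.
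\begin{itemize}
\item $P_{j,a}$ has the arcs $(q,x,a)\to(q,x+e_j,a)$ for $x_j<2D$, and an arc to $\ell$ from every vertex of the other two layers.
\item $U_a$ has an arc $(q,x,a)\to[q']_{a+1}$ whenever some rule $q\to q'$ has exponent $\nu\le x$, and an arc to $\ell$ from every vertex of layer $a+2$.
\end{itemize}
Thus $h$ and $\ell$ are absorbing in $\F'$. In $G^0$, the only arc from $h$ goes to $[s]_0$, the only arc from $\ell$ goes to $\ell'$, and each remaining vertex has arcs to all other vertices. This graph is strongly connected. We put $\F=\F'\cup\{G^0\}$, which is computable from the instance.

\step{Step 3: Positive instances satisfy (D).}
A \emph{round} with parameter $\eps$ at layer $a$ is the plain schedule that runs each $P_{j,a}$ for time $\eps_j$ and then $U_a$ for a long time. Consider first the limit in which this last time is infinite. For a walk started at $[q]_a$, the counters become independent Poisson variables with means $\eps_j/N$, capped at $2D$. The walk therefore ends at $[q']_{a+1}$ with probability between $c'\max\eps^\nu$ and $\sum\eps^\nu$. Here the maximum and the sum run over the rules $q\to q'$, and $c'>0$ depends only on $\F$.

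Take a certificate with positive test values, and let $\chi>0$. An \emph{attempt} consists of rounds $k=0,\dots,n$ at successive layers. In round $k$ we set $\eps_{\sigma_k}=1$, give the other letters time zero, and choose the $\eps_{i^\pm}$ so that the vector $y$ in \eqref{monomial} equals $\chi y^k$. Let $\mu_k$ be the corresponding factor $\mu$. An attempt started in state $s$ ends at $h$ with probability at least $(c')^{n+1}\prod_k\mu_k$, and at $\ell$ with probability at most
\[
\Bigl(\prod_k\mu_k\Bigr)\sum_{\text{tests}}e^{-\chi\cdot\text{value}} .
\]
Indeed, once a free rule is used, the state stays in $\{s,w\}$ for the rest of the attempt, because $\vdash$ occurs only in round $0$. Every attempt ends in $s$, $w$, $h$ or $\ell$. An attempt started in $w$ ends in $\{s,w\}$, and in $s$ with positive probability.

Repeated attempts therefore absorb the walk almost surely, and the odds of $\ell$ against $h$ tend to zero as $\chi\to\infty$. Choose first $\chi$, then the number of attempts, and then finite running times for the $U_a$, all large. We get plain schedules that take $[s]_0$ to $h$ with probability arbitrarily close to one. Append to each a long run of every graph of $\F'$, which also takes $\ell'$ to $\ell$ with high probability. This is $(*)$ for $H=\{h\}$ and $L=\{\ell\}$, and the resetting construction gives (D).

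\step{Step 4: Extracting a round from an arbitrary schedule.}
Fix $c>0$. Consider any schedule satisfying \eqref{regular} whose topologies lie in $\F'$ or have no arcs. From now on time runs in the direction of the walk, and constants depend only on $c$ and $\F$. After the final time $t_{\rm end}$, continue forever with the graph $Z$ in which every vertex other than $h,\ell$ has a single arc, of weight one, to $\ell$.

Let $F(i,t)$ be the probability of reaching $h$ from vertex $i$ at time $t$. It is continuous in $t$, and vanishes for $i\neq h$ and $t\ge t_{\rm end}$. Let $F^*=\max_{a,t}F([s]_a,t)$. Then $F^*<1$, since the clock may stay silent until $t_{\rm end}$. Put
\[
f=\frac{F-F^*}{1-F^*},\qquad R=\frac{F^*}{1-F^*}.
\]
Then $f(X_t,t)$ is a martingale with values in $[-R,1]$, and $f=1$ at $h$ and $f=-R$ at $\ell$. The \emph{side states} are $\bar m,q_0,\dots,q_d,w$. The \emph{side vertices} are $\ell$ and the triples with a side state. The walk can leave the side vertices only by entering some $[s]_a$, where $f\le0$. Consequently,
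\begin{equation}\label{side}
\parbox{0.85\textwidth}{$f\le0$ at side vertices, and from such a vertex the process $-f(X_t,t)$, stopped on entering any $[s]_a$, is a nonnegative martingale.}
\end{equation}

\emph{Claim.} There is a constant $C\ge2$ with the following property. If $R\ge C$, $p\in\{s,m\}$ and $f([p]_a,t)\ge0$, then there are $t'\ge t+2$, $\eps\in[0,1]^J$ and a main rule $p\to p'$, of exponent $\nu^*$, such that $\Theta:=\eps^{\nu^*}f([p']_{a+1},t')>0$ and
\begin{align}
f([p]_a,t)&\le C\Theta,\label{c1}\\
\eps^\nu|f([q']_{a+1},t')|&\le C\Theta&&\text{for each labelled non-main rule }p\to q',\label{c2}\\
\eps^\nu|f([q']_{a+1},t')|&\le C|f([q]_a,t)|&&\text{for each labelled rule $q\to q'$ from a side state.}\label{c3}
\end{align}
Here $\nu$ is the exponent of the rule in question.

To prove the claim, call a time a \emph{pulse} time if the topology is some $P_{j,a}$, an \emph{update} time if it is $U_a$, and \emph{foreign} if it is some $P_{j,a\pm1}$, $U_{a+1}$ or $Z$. The graphs were chosen so that two facts hold.
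\begin{itemize}
\item Layer $a$ can be left only at update or foreign times. At foreign times each of its vertices has exactly one arc, which goes to $\ell$.
\item At times that are not foreign, all arcs from layer $a+1$ go to $\ell$. At pulse times each vertex of that layer has this arc.
\end{itemize}
Let $\lambda(u)$ be the amount of foreign time in $[t,u]$. Let $\tau_1$ and $\tau_2$ be the first times at which the update and foreign time since $t$ add up to $1$ and $2$, respectively. Let $\tau_3$ be the first time with $\lambda=3$. Then $t+2\le\tau_2\le\tau_3<\infty$. Define $\eps_j$ as the minimum of $1$ and the time spent in $P_{j,a}$ during $[t,\tau_1]$.

Start the walk at time $t$ at $[q]_a$, with $q$ inner, and let $\rho$ be the time at which it leaves layer $a$. Rings in disjoint sets of times are independent. Before $\rho$, each ring during $P_{j,a}$ raises $x_j$ with probability at least $c$, unless $x_j=2D$. With probability $e^{-1}$ there is no update or foreign ring before $\tau_1$. Comparison with Poisson variables thus gives, for every exponent $\nu$,
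\begin{equation}\label{poisson}
\Prob\bigl(\rho>\tau_1,\ x(\tau_1)\ge\nu\bigr)\ge c_0\eps^\nu,\qquad
\Prob\bigl(x\ge\nu\text{ at some time before }\rho\wedge\tau_1\bigr)\le\eps^\nu .
\end{equation}
Let $q\to q'$ be a labelled non-main rule with exponent $\nu$. Given the first event in \eqref{poisson}, with probability at least $c(1-e^{-1})$ the next update or foreign ring comes before $\tau_2$ and moves the walk to $[q']_{a+1}$ or $\ell$. With probability at least $e^{-3}$ no further foreign ring occurs before $\tau_3$. Hence
\begin{equation}\label{lower}
\Prob\bigl(\rho\le\tau_2\text{ and }X_u\in\{[q']_{a+1},\ell\}\text{ for all }u\in[\rho,\tau_3]\bigr)\ge c_1\eps^\nu .
\end{equation}
Since $f$ is minimal at $\ell$, \eqref{side} and \eqref{lower} give \eqref{c3} for every $t'\in[\tau_2,\tau_3]$.

Now start at $[p]_a$. Let $\mathcal A$ be the event $X_\rho\in\{[m]_{a+1},h\}$; off this event $X_\rho$ is a side vertex. Optional stopping gives
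\begin{equation}\label{stop}
f([p]_a,t)+W=\Ex\bigl[f(X_{\rho\vee\tau_2},\rho\vee\tau_2);\mathcal A\bigr],\qquad W:=\Ex\bigl[-f(X_\rho,\rho);\mathcal A^c\bigr].
\end{equation}
Let $\beta$ be the probability that $\mathcal A$ fails and that, from time $\rho$ on, the walk reaches $\ell$ without leaving the side vertices. By \eqref{side} and \eqref{lower},
\begin{equation}\label{W}
W\ge R\beta,\qquad W\ge c_1\eps^\nu|f([q']_{a+1},t')|
\end{equation}
for every rule in \eqref{c2} and every $t'\in[\tau_2,\tau_3]$. We compare $\beta$ with the probabilities of three exceptional events.
\begin{itemize}
\item $E_1$: there is a foreign ring before $\tau_2$. In layer $a$ the walk jumps to $\ell$ at rate at least $c$ at foreign times, and $\Prob(\rho>\tau_2)\ge e^{-2}$. So $\beta\ge ce^{-2}\lambda(\tau_2)\ge ce^{-2}\Prob(E_1)$.
\item $E_2$: $\rho>\tau_3$. The same argument on $[t,\tau_3]$ gives $\beta\ge3c\,\Prob(E_2)>0$.
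\item $E_3$: there is a pulse ring in $[\tau_1,\tau_3]$. With probability at least $c(1-e^{-1})e^{-3}$, the first update or foreign ring comes before $\tau_1$, moves the walk to $[w]_{a+1}$ or $\ell$, and is followed by no foreign ring before $\tau_3$. This event is independent of $E_3$. If both occur, the first pulse ring after $\tau_1$ leaves the walk at $\ell$ with probability at least $c$. So $\beta\ge c^2(1-e^{-1})e^{-3}\Prob(E_3)$.
\end{itemize}
Thus $\Prob(E_1\cup E_2\cup E_3)\le C_1\beta$. Suppose that $\mathcal A$ occurs and no exceptional event does. Then the jump at time $\rho$ follows a main rule $p\to p'$ whose exponent the counters reached before $\rho\wedge\tau_1$. Moreover $\rho\vee\tau_2\in[\tau_2,\tau_3]$, and at that time the walk is at $[p']_{a+1}$ or $\ell$. From \eqref{poisson}, \eqref{stop} and $f\le1$ we get
\[
f([p]_a,t)+W\le C_1\beta+\sum_{\text{main rules }p\to p'}\eps^\nu\max_{t'\in[\tau_2,\tau_3]}\bigl(f([p']_{a+1},t')\bigr)_+ .
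\]
If $R\ge2C_1$, then $0<C_1\beta\le W/2$. Choose the largest term of the sum and a time $t'$ that attains it. Then
\[
0<f([p]_a,t)+W/2\le(|\Sigma|+1)\Theta .
\]
Together with \eqref{W}, this gives \eqref{c1} and \eqref{c2} and proves the claim.

\step{Step 5: Extracting a certificate.}
Suppose $R\ge C^3$. Start at a pair $([s]_a,t)$ at which $F^*$ is attained, so that $f=0$, and apply the claim repeatedly, each time at the new pair $([p']_{a+1},t')$. Time advances by at least $2$ in each application, and $f=-R<0$ at every $[m]_a$ after $t_{\rm end}$. So the process ends at $h$, and the chosen main rules spell the word $\sigma_0\dots\sigma_n$ of a certificate. Since $\Theta>0$, formula \eqref{monomial} defines a number $\mu_k>0$ and a vector $y^k$ in the $k$-th application.

By \eqref{c1} and $f(h,\cdot)=1$, the $k$-th value of $\Theta$ satisfies $C\Theta\le C^{n-k+1}\mu_k\cdots\mu_n$. Consider a test of index $k$ and value $\psi$. Apply \eqref{c2} to its rule at position $k$ and \eqref{c3} to its later rules. As $|f|=R$ at $\ell$, we obtain
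\[
R\,C^{-(n-k)}e^{-\psi}\mu_k\cdots\mu_n\le C^{n-k+1}\mu_k\cdots\mu_n .
\]
This implies \eqref{approx} with $\Gamma=2\log C$, so the instance is positive. For an instance that is not positive we therefore have $R<C^3$. With $\eta=1/(1+C^3)\le 1/2$, this means that
\begin{equation}\label{gap}
\text{every schedule as in Step 4 takes $[s]_0$ to $h$ with probability at most }1-\eta .
\end{equation}

\step{Step 6: The other instances satisfy (C).}
Let the instance not be positive, and take regular weights with topologies in $\F$. Let $Y$ be the walk that ignores all rings during $G^0$. It follows a schedule of the kind treated in Step 4.

Consider an interval in which $G^0$ is active for a time between $1$ and $2$, and suppose that $Y$ ends it outside $h$ with probability at least $\eta$. We observe that $X$, started at the same vertex, then ends it at $\ell$ with probability at least $c\eta e^{-2}/2$. Indeed, with probability at least $\eta/2$ the walk $Y$ ends at $\ell$, or with probability at least $\eta/2$ it avoids $\{h,\ell\}$ throughout. In the first case we require that the clock does not ring during $G^0$. In the second we require exactly one such ring, which moves $X$ to $\ell$ with probability at least $c$.

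Now take three consecutive intervals, in each of which $G^0$ is active for time $1$, and any starting vertex. If $Y$ ends the first interval outside $h$ with probability at least $1/2$, apply the observation there and require no later ring during $G^0$. Otherwise $X$ ends the first interval at $h$ with probability at least $e^{-1}/2$. It then jumps to $[s]_0$ during the second interval with probability at least $1-e^{-c}$, and by \eqref{gap} the observation applies to the remaining time. In both cases $X$ ends the third interval at $\ell$ with probability at least a constant $\eta'>0$. So the transition matrix has a column bounded below by $\eta'$, and $\Delta$ contracts by the factor $1-\eta'$. If $G^0$ is persistent, this happens infinitely often, which proves (C).
\end{proof}

We close by comparing \eqref{recip} with the earlier criteria. Cut-balance \cite{HT} gives $g_I(V\setminus A,A)\le K\partial_IA$, and hence \eqref{recip}. Next, suppose that time is divided into blocks on which the integrals of the weights are uniformly bounded. An interval consists of whole blocks and at most two partial ones. So \eqref{recip} holds if the integrated weights of the blocks are uniformly cut-balanced, as in \cite{MH}, or if the blocks are $\delta$-connected, as under the connectivity conditions of \cite{Mor04,PC}. Under arc-balance \cite{SJ} the weights on the arcs of $G^\infty$ are comparable at all times. If $G^\infty$ is rooted, then $\partial_IS+\partial_IT$ controls all their integrals, and \eqref{recip} holds again. Finally, the weak convergence assumed in \cite[Theorem 4]{BCGR} provides infinitely many disjoint windows of bounded total weight, each containing $N-1$ non-overlapping $\delta$-connected intervals. That result therefore follows from Theorem \ref{thm:weights}(a). We do not claim to recover the slowly degenerating regimes of \cite{MG,CCP} or the second criterion of \cite{BCGR}.

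If two systems of weights satisfy \eqref{recip} with constants $K$ and $K'$, their sum satisfies it with $K+K'$. For instance, adding arbitrary locally integrable symmetric weights, however large, to a network that meets Moreau's condition cannot destroy consensus. For a small example, alternate the graph $3\leftrightarrow4$ on four vertices, run for unit time, with the path $4\to3\to2\to1$, run for time $1/r$ at its $r$-th appearance, using plain weights. Agent $1$ listens to nobody, so the reciprocity conditions of \cite{HT,MG,MH} fail. The arcs of $G^\infty$ are not active simultaneously, as \cite{SJ} requires. Late connected windows carry unbounded total weight, which excludes \cite{Mor04,PC}, and the path fades too quickly for \cite{BCGR,CCP}. Both graphs are impartial, so Theorem \ref{thm:graphs} gives consensus.

\end{document}
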